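# Mixing Coefficients of Hidden Markov Processes: Possible Values and Computability

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two finite-valued random variables, the phi-mixing coefficient has a closed-form formula, while computing the alpha-mixing coefficient is NP-hard. We show that for the past and the future of a stochastic process the order of difficulty is reversed. The main result determines all sequences of phi-mixing coefficients that arise when a finite table is applied to a sliding window of i.i.d. uniform symbols. They are exactly the nonincreasing, eventually zero sequences of lower semicomputable numbers in $[0,1)$. In particular, there is a one-dependent hidden Markov process with rational parameters whose phi-mixing coefficient is a noncomputable real number. Next, we show that no algorithm can tell a coefficient near zero from a coefficient near one. If all parameters are positive this problem becomes decidable, but it is PSPACE-complete even with a fixed number of states. In contrast, the alpha- and beta-mixing coefficients are computable for every hidden Markov process with rational parameters.

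## I. Introduction

A hidden Markov process is specified by finitely many numbers, and one might expect that its basic characteristics can be read off from them. Blackwell was among the first to doubt this. In [2] he remarks that his result on the entropy of such a process

> "suggests that this entropy is intrinsically a complicated function"

of the parameters. The entropy can nevertheless be computed to any accuracy. This paper shows that one of the classical measures of dependence cannot.

The measures in question are the $\alpha$-, $\beta$- and $\phi$-mixing coefficients. Ahsen and Vidyasagar [1] studied their computation for a pair of finite-valued random variables. They proved that $\alpha$ is NP-hard to compute, and that $\phi$, like $\beta$, has a simple exact formula. However, the coefficients needed in system identification and statistical learning are those between the infinite past and the infinite future of a process. It is therefore natural to ask whether these can be computed when the process is known exactly.

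Call a real number *lower semicomputable* if it is the supremum of a computable sequence of rationals. Such a number need not be computable; the halting probability of a universal machine is an example. Our results are as follows.

1. We determine all possible sequences $\phi(1),\phi(2),\ldots$ for processes of the form $Y_t=F(\xi_{t-m},\ldots,\xi_t)$, where the $\xi_t$ are i.i.d. and uniform on a finite set. Already for $Y_t=F(\xi_{t-1},\xi_t)$, the coefficient $\phi(1)$ can be any lower semicomputable number in $[0,1)$. This is the main result (Theorem 1).
2. Given the table $F$, no algorithm approximates $\phi(1)$ within any error below $1/2$. Nor can an algorithm decide in which direction of time the coefficient is larger, even if one value is near zero and the other is near one (Theorem 2).
3. For hidden Markov models with strictly positive parameters, approximating $\phi(1)$ is PSPACE-complete. The hardness holds with 130 states (Theorem 4).
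4. The coefficients $\alpha(k)$ and $\beta(k)$ are computable for every rational hidden Markov model (Theorem 5).

Concentration inequalities such as those of [5] require *upper* bounds on $\phi$, and the formula of [1] applied to finite windows gives only lower bounds. By Theorem 1, there is a single process for which no algorithm produces upper bounds that converge to the true value. The second part of Theorem 2 is prompted by the proposal in [1] to orient interactions by means of the asymmetry of $\phi$.

Kesten and O'Brien [4] showed that the mixing rates of general stationary processes are essentially arbitrary; see also the survey [3]. Theorem 1 prescribes exact values, and does so with a process that has a finite description. Estimation from a sample path is a different problem, treated in [6], [7], [8]. By [8], the noncomputable coefficient in our one-dependent example can still be estimated consistently from data.

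The closest algorithmic work concerns automata. The total variation distance between two hidden Markov models is computable [9], although comparing it with a threshold is undecidable [10]. Theorem 5 is a short consequence of [9]. The value of a probabilistic automaton cannot be approximated [11], [12], [13], and Theorem 2 carries that phenomenon over to mixing coefficients. Such results exclude an algorithm that works for all models. They do not say which values occur, or whether any single value is noncomputable. A characterization of that kind is known for the entropies of multidimensional shifts of finite type [17].

We borrow four standard devices: Turakainen's conversion of signed matrices into stochastic ones [15], the encoding of Diophantine equations in automata (see [16]), amplification by repeating a word (as in [14]), and Rabin's storage of a string in the bias of a coin [19]. Two ingredients appear to be new. One is a competition between three growth rates that produces a prescribed supremum exactly. The other is a process whose mixing coefficients reproduce such suprema without any error term.

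## II. Definitions and Preliminary Facts

We write $\rho(\theta,\eta)=\sup_B|\theta(B)-\eta(B)|$ for the total variation distance, $\mathcal L(\cdot)$ for a law, and $\mathbf 1$ for a column of ones. Distributions are row vectors. For a family of matrices $A_c$ and a word $w=c_1\cdots c_n$, we put $A_w=A_{c_1}\cdots A_{c_n}$.

**Definition 1.** For random variables $U,V$, let

$$\alpha(U,V)=\sup_{A,B}|\Pr\{U\in A,V\in B\}-\Pr\{U\in A\}\Pr\{V\in B\}|,$$

$$\beta(U,V)=\rho\big(\mathcal L(U,V),\mathcal L(U)\times\mathcal L(V)\big),$$

$$\phi(U|V)=\sup_{A,B}|\Pr\{U\in A\mid V\in B\}-\Pr\{U\in A\}|,$$

where conditioning events have positive probability. For a stationary process $\{Y_t\}$ and $k\ge1$, let $\alpha(k)$ and $\beta(k)$ be the coefficients between $Y_{-\infty}^0$ and $Y_k^\infty$, and let

$$\phi(k)=\phi(Y_k^\infty|Y_{-\infty}^0),\qquad \phi^*(k)=\phi(Y_{-\infty}^0|Y_k^\infty).$$

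**Definition 2.** A **rational hidden Markov model** (HMM) consists of finitely many nonnegative rational square matrices $M_y$ whose sum $P$ is stochastic, together with a positive rational distribution $\pi=\pi P$. It defines a stationary process in which, from the state $S_{t-1}=i$, the pair $(Y_t,S_t)$ equals $(y,j)$ with probability $M_y(i,j)$. The model is **positive** if every entry of every $M_y$ is positive. We write $Q_u$ for the law of $Y_1^\infty$ when $S_0$ has distribution $u$.

**Definition 3.** A **block factor of range $m$** is a process $Y_t=F(\xi_{t-m},\ldots,\xi_t)$, where the $\xi_t$ are i.i.d. and uniform on a finite set.

A block factor of range $m$ has a rational HMM with state $(\xi_{t-m+1},\ldots,\xi_t)$. Its mixing coefficients vanish for $k>m$.

**Lemma 1.** *For a stationary process with finitely many symbols,*

$$\phi(k)=\sup_n\phi(Y_k^{k+n}|Y_{-n}^0)=\lim_{n\to\infty}\max_w\rho\big(\mathcal L(Y_k^\infty\mid Y_{-n}^0=w),\mathcal L(Y_k^\infty)\big).\tag{1}$$

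*For a rational HMM, $\phi(k)$ is lower semicomputable, nonincreasing in $k$, and less than one.*

**Proof:** Events in the past and in the future can be approximated in probability by events that involve finitely many coordinates. Moreover, as observed in [1], conditioning on a union of atoms gives a convex combination of the conditional laws given the atoms. These two facts give (1).

For a rational HMM, the terms of the first supremum are rationals that can be computed by the formula of [1]. Monotonicity is clear. Finally, for a past event $A$ and a future event $B$,

$$\Pr\{B\}\ge(\min_i\pi_i)\max_i\Pr\{B\mid S_0=i\}\ge(\min_i\pi_i)\Pr\{B\mid A\}.$$

Applying this to $B$ and to its complement gives $\phi(1)\le1-\min_i\pi_i$. ∎

## III. A Block Factor Associated with a Family of Matrices

In this section we turn a supremum over matrix products into a mixing coefficient. The data are:

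- an integer $m\ge1$ and rationals $0<\zeta\le r\le1/8$;
- a finite set $\mathbb S$ with a positive rational distribution $\pi$;
- subsets $F_1,\ldots,F_m$ of $\mathbb S$ with $\pi(F_k)=r$;
- a finite family $\{A_c:c\in\Sigma\}$ of nonnegative rational matrices indexed by $\mathbb S$.

For $t\in\mathbb Z$, let $S_t$ have law $\pi$, and let $T_t^1,\ldots,T_t^m$ be bits with mean $r$. All these variables are independent. Given them, draw symbols $Z_t$ independently as follows.

1. Each $c\in\Sigma$ is drawn with probability $\delta A_c(S_{t-1},S_t)/\pi(S_t)$.
2. For each $k$, a **$k$-report** is drawn with probability $\delta$. It is one of two symbols $e_k,e_k'$. If $S_{t-1}\in F_k$ and $T_t^k=1$, it is $e_k$. If $S_{t-1}\notin F_k$ and $T_t^k=0$, it is $e_k$ with probability $r/(1-r)$. In all remaining cases it is $e_k'$.
3. Otherwise $Z_t$ is the blank symbol $0$.

The rational $\delta>0$ is chosen so small that the nonblank symbols always have total probability at most $\zeta$. We make the draw with an independent variable $U_t$, uniform on a finite grid in $(0,1]$, in such a way that $Z_t=0$ whenever $U_t>\zeta$. The observed process is

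$$Y_t=(Z_t,T_{t-1}^1,T_{t-2}^2,\ldots,T_{t-m}^m).\tag{2}$$

Thus the bit $T_t^k$ is displayed at time $t+k$. Since all probabilities are rational, $Y$ is a block factor of range $m$. For $m=1$ it has a rational HMM with the i.i.d. states $(S_t,T_t^1)$.

The matrix that corresponds to a blank is $A_0=(1-m\delta)\mathbf 1\pi-\delta\sum_{c\in\Sigma}A_c$. It satisfies

$$(1-\zeta)\pi_j\le A_0(i,j)\le\pi_j.\tag{3}$$

For words $w$ over $\Sigma\cup\{0\}$ with $\pi A_w\ne0$, define

$$\pi_w=\frac{\pi A_w}{\pi A_w\mathbf 1},\qquad q_k=\sup_w\pi_w(F_k).$$

**Lemma 2.** *Suppose that*

$$e^{-r/m}\pi\le\pi_w\le e^{r/m}\pi\quad\text{whenever }|w|<m,\tag{4}$$

*which is automatic if $m=1$. Then $\phi^*(1)\le m\zeta$, and for $1\le j\le m$,*

$$\max_{k\ge j}(q_k-r)\le\phi(j)\le\max\Big\{3r,\ \max_{k\ge j}(q_k-r)\Big\}.\tag{5}$$

**Proof:** Call $T_t^k$ *pending* if $t\le0<t+k$. Let $W$ consist of $S_0$ and the pending bits. The future $Y_1^\infty$ is a function of $W$ and of the variables with positive time index, and the latter are independent of $W$ and the past.

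Among the variables with nonpositive time index, conditioning on the future changes only the law of $W$. The past does not involve $W$ when $U_{1-m},\ldots,U_0$ all exceed $\zeta$. Hence $\phi^*(1)\le m\zeta$.

Next we find the law of $W$ given $Y_{-n}^0$, where $n\ge m$. If $Z_t$ is a $k$-report, its likelihood involves only $(S_{t-1},T_t^k)$. Otherwise it involves only $(S_{t-1},S_t)$. So the reports cut the window into conditionally independent stretches. Each stretch starts from the law $\pi$ and is linked only to the bit of the report that closes it. Therefore the components of $W$ are conditionally independent, and Bayes' rule gives the following.

- $S_0$ has law $\pi_w$, where $w$ is the last stretch, which may be empty.
- A pending bit $T_t^k$ has mean $r$ unless $Z_t$ is a $k$-report.
- If $Z_t$ is a $k$-report closing the stretch $w$, and $q=\pi_w(F_k)$, then this mean is $q$ for $e_k$, and $r(1-q)/(1-r)\le2r$ for $e_k'$.

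The probability of $e_k$ given $S_{t-1}$ is always $\delta r$. Consequently, for either report, the law of the bit is the image of $\pi_w$ under a Markov kernel that maps $\pi$ to the law with mean $r$.

The same calculation shows that, given only $Z_{-|w|}^0=we_k$, the bit $T_0^k$ has mean $\pi_w(F_k)$. This bit is displayed at time $k$, which proves the lower bound in (5).

For the upper bound we use (1). Suppose first that no report occurs at the times $1-m,\ldots,0$. Then only $S_0$ has a changed law. It affects the future only when $U_1\le\zeta$, so the distance in (1) is at most $r$.

Otherwise, let the first report among these times be a $k$-report at time $t$. Put $B=T_t^k$, and let $W'$ consist of the components of $W$ other than $B$. At most $m$ of them have a changed law, namely $S_0$ and the bits of the later reports. Each of these is governed by a stretch of length less than $m$. By (4), the conditional law of $W'$ has a density $g\in[e^{-r},e^r]$ with respect to its unconditional law. In particular, these two laws are within distance $r$.

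If $t+k<j$, then $Y_j^\infty$ does not involve $B$, and the distance in (1) is at most $r$. If $t+k\ge j$, then $k\ge j$, and $B$ is pending with some conditional mean $p\le\max\{q_k,2r\}$. When $p\le3r$, the distance is at most $|p-r|+r\le3r$. When $p>3r$, the density of $W$ satisfies

$$\frac pr\,g\ge1\ \text{ on }\{B=1\},\qquad \frac{1-p}{1-r}\,g\le(1-2r)e^r\le1\ \text{ on }\{B=0\}.$$

So the event $\{B=1\}$ attains the distance between the two laws of $W$. That distance is $p-r\le q_k-r$, and it bounds the distance in (1). ∎

## IV. Possible Values of the Phi-Mixing Coefficients

We first state the results, then introduce two tools, and then give the proofs.

**Theorem 1.** *Let $x_1,\ldots,x_m$ be real numbers. There is a block factor of range $m$ with $\phi(k)=x_k$ for $k=1,\ldots,m$ if and only if*

$$1>x_1\ge x_2\ge\cdots\ge x_m\ge0$$

*and every $x_k$ is lower semicomputable. For $m=1$, the process can be chosen to have a rational HMM whose numbers of states and symbols are bounded by an absolute constant.*

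Together with Lemma 1, this has the following consequence.

**Corollary 1.** *For every $k$, the values of $\phi(k)$ over all rational HMMs are exactly the lower semicomputable numbers in $[0,1)$.*

**Theorem 2.** *Fix $\epsilon\in(0,1/2)$. No algorithm, given the table of a block factor of range one, can distinguish*

1. *the case $\phi(1)\le\epsilon$ from the case $\phi(1)\ge1-\epsilon$; or*
2. *the case $\phi(1)\le\epsilon$, $\phi^*(1)\ge1-\epsilon$ from the case $\phi^*(1)\le\epsilon$, $\phi(1)\ge1-\epsilon$.*

### A. Polynomials as Growth Rates

**Theorem 3** (Davis, Putnam, Robinson and Matiyasevich; see [18]). *For every recursively enumerable set $E\subseteq\mathbb N^s$ there is an integer polynomial $D$ such that $a\in E$ if and only if $D(a,z)=0$ for some tuple $z$ of nonnegative integers. The degree and the number of variables of $D$ can be bounded in terms of $s$ alone.*

For a polynomial $f$ in $\nu$ variables and a word $w$ over $\{1,\ldots,\nu\}$, let $f(w)$ be the value of $f$ at the letter counts of $w$.

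**Lemma 3.** *Let $f$ be an integer polynomial and let $\sigma>0$. For all sufficiently small rational $\gamma>0$ there are rational stochastic matrices $P_1,\ldots,P_\nu$, a rational distribution $\mu$ and a rational column $\omega$ such that*

$$\mu P_w\omega=1+\tau(w)f(w),\qquad \tau(w):=\gamma^{|w|+2}.\tag{6}$$

*Their dimension $2d$ depends only on $\nu$ and the degree of $f$. The entries of $P_c$, $\mu$ and $\omega\mu$ are within a factor $e^\sigma$ of $1/(2d)$, and those of $\omega$ are within a factor $e^\sigma$ of one.*

**Proof:** Consider the vector of all $d$ monomials of degree at most $\deg f$ in the letter counts. Appending a letter acts linearly on this vector. Hence $f(w)=uB_wv$ for some integer matrices $B_c$ and integer vectors $u,v$. Following [15], put

$$P_c=\frac{\mathbf 1\mathbf 1^t}{2d}+\frac\gamma2\begin{bmatrix}B_c&-B_c\\-B_c&B_c\end{bmatrix},\qquad \mu=\frac{\mathbf 1^t}{2d}+\gamma(u,-u),\qquad \omega=\mathbf 1+\frac\gamma2\begin{bmatrix}v\\-v\end{bmatrix}.$$

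By induction, $\mu P_w=\mathbf 1^t/(2d)+\gamma^{|w|+1}(uB_w,-uB_w)$, which gives (6). The bounds on the entries hold for small $\gamma$. ∎

We use the lemma as follows. Suppose we are given a rational $\sigma\le1$ and finitely many *classes* $C$, each with a polynomial $f_C$ and a rational mass $\pi(C)$. Apply Lemma 3 to each $f_C$, with a common $\gamma\le1/2$. Let $\mathbb S$ be the disjoint union of the resulting state sets, and let $\pi$ be uniform within each class. Let $A_1,\ldots,A_\nu$ be block diagonal with blocks $P_c$, and let $A_\#$ be block diagonal with blocks $\omega\mu$. In Section III take $\zeta=\min\{r,\sigma/2\}$.

Call a vector *prepared* if its restriction to each class is a multiple of the corresponding $\mu$. Call a positive vector $v$ *$s$-close* if $\max_i(v_i/\pi_i)\le e^s\min_i(v_i/\pi_i)$. Lemma 3 and (3) give three facts.

- **(F1)** The letters $1,\ldots,\nu$ preserve the mass of each class. The letter $\#$ multiplies each mass by a factor in $[e^{-\sigma},e^\sigma]$ and leaves a prepared vector.
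- **(F2)** On a prepared vector, a *block* $w\#$ with $w\in\{1,\ldots,\nu\}^*$ multiplies the mass of $C$ by $1+\tau(w)f_C(w)>0$.
- **(F3)** Each of the letters $1,\ldots,\nu,\#$ turns an $s$-close vector into an $(s+2\sigma)$-close vector. A blank turns any distribution into a $\sigma$-close vector.

### B. Proofs of the Theorems

The idea of the first proof is as follows. The class $F_k$ competes with a class $O$ of constant mass and a class $G$ of growing mass. When the mass of $G$ is multiplied by $R$, that of $F_k$ can be multiplied by nearly $R^{\theta_k}$ and by no more. Here $\theta_k<1$ is a lower semicomputable exponent of our choice. The largest possible share of $F_k$ is then a known function of $\theta_k$.

**Proof of Theorem 1:** Necessity is contained in Lemma 1. For sufficiency we may assume $x_m>0$, since zeros at the end are obtained by using a smaller range, or a constant process.

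*Step 1: The exponents.* Choose a positive rational $r\le1/8$ with

$$3r\le x_m,\qquad x_1+2r<1,\qquad (m+1)r\le1/2.$$

Put $\eta=r/(2m)$ and $\sigma=\eta/(8m)$. The classes are $F_1,\ldots,F_m$, $G$ and $O$, with masses

$$\pi(F_k)=r,\qquad \pi(G)=r^2,\qquad \pi(O)=1-mr-r^2.$$

For $\theta\in[0,1]$ define

$$h(\theta)=\sup_{R\ge1}\frac{(1+\eta)\,rR^\theta}{\pi(O)+r^2R},\qquad\text{and let}\quad y_k=\frac{x_k+r}{1-x_k-r}.$$

The function $h$ is nondecreasing. It is also finite, convex and lower semicontinuous on $[0,1]$, and hence continuous. Moreover,

$$h(0)\le3r<y_k<1/r<h(1).$$

Therefore $\theta_k:=\sup\{\theta:h(\theta)<y_k\}$ lies in $(0,1)$ and satisfies $h(\theta_k)=y_k$.

For rational $\theta<1$, the supremum defining $h(\theta)$ is attained at $R=\max\{1,\theta\pi(O)/((1-\theta)r^2)\}$, so $h(\theta)$ is computable. We have $\theta<\theta_k$ if and only if $h(\theta)<y_k$, and $y_k$ is lower semicomputable. Hence the set

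$$E=\{(k,a,b)\in\mathbb N^3:1\le k\le m,\ a+1<\theta_kb\}$$

is recursively enumerable. Let $D$ be a polynomial for $E$ as in Theorem 3.

*Step 2: The matrices.* In the variables $i,a,b,p,z$, put

$$f_O=0,\qquad f_G=b,\qquad f_{F_k}=a-(a+p)\big[D(i,a,b,z)^2+(i-k)^2\big].$$

At every nonnegative integer point,

$$\text{either}\quad f_{F_k}=a<\theta_kb-1\quad\text{or}\quad f_{F_k}\le-p\le0.\tag{7}$$

Form the matrices of Section IV-A. Add one more letter $\star$ with $A_\star=\mathbf 1v_\star$. Here $v_\star$ is the prepared vector with mass $(1+\eta)r$ on each $F_k$, mass $r^2$ on $G$, and mass $\pi(O)$ on $O$.

The vector $v_\star$ is $(\eta+2\sigma)$-close. By (F3), $\pi_w$ is $(\eta+2m\sigma)$-close whenever $|w|<m$. Since $\eta+2m\sigma\le r/m$, condition (4) holds.

We will show that

$$\sup_w\frac{\pi_w(F_k)}{1-\pi_w(F_k)}=y_k.\tag{8}$$

This says that $q_k-r=x_k$. Since $x_j\ge3r$ and the $x_k$ are nonincreasing, Lemma 2 then gives $\phi(j)=x_j$ for every $j$.

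*Step 3: The upper bound in (8).* In any block, $\tau b^2\le2^{-|w|-2}|w|^2\le1$. In the first case of (7) it follows that

$$\log(1+\tau f_{F_k})\le\theta_k\tau b-\tau\le\theta_k\big(\tau b-\tau^2b^2/2\big)\le\theta_k\log(1+\tau b).$$

The inequality between the outer terms also holds in the second case, where the left side is nonpositive. Therefore, if a sequence of blocks applied to a prepared vector multiplies the masses of $F_k$ and $G$ by $V_k$ and $R$, then

$$R\ge1,\qquad V_k\le R^{\theta_k}.\tag{9}$$

Now take any word, and consider the part after its last blank or $\star$. If it contains neither, consider the whole word.

If this part follows a $\star$, then by (F1) and (F2) the final masses of $F_k,G,O$ are proportional to

$$(1+\eta)rV_k,\qquad r^2R,\qquad \pi(O),$$

where $V_k$ and $R$ satisfy (9).

Otherwise this part starts from a $\sigma$-close vector. Its first $\#$, if there is one, changes each mass by a factor in $[e^{-\sigma},e^\sigma]$, and (F2) applies from then on. So the final masses are proportional to $rV_k$, $r^2R$ and $\pi(O)$, up to three factors whose ratios are at most $e^{3\sigma}\le1+\eta$.

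In both cases,

$$\frac{\pi_w(F_k)}{1-\pi_w(F_k)}\le\frac{\pi_w(F_k)}{\pi_w(O)+\pi_w(G)}\le\frac{(1+\eta)rR^{\theta_k}}{\pi(O)+r^2R}\le h(\theta_k)=y_k.$$

*Step 4: The lower bound in (8).* Fix $(k,a,b)\in E$, a tuple $z$ with $D(k,a,b,z)=0$, and a number $\lambda>0$. Let $w$ have the letter counts $(k,a,b,p,z)$, and consider the word $\star(w\#)^L$ with $L=\lceil\lambda/\tau(w)\rceil$.

Let $p\to\infty$. Then $\tau(w)\to0$, so $V_k\to e^{\lambda a}$ and $R\to e^{\lambda b}$. For $l\ne k$ we have $f_{F_l}\le-p$, so $V_l\le e^{-\lambda p}\to0$. Hence the ratio in (8) tends to

$$\frac{(1+\eta)re^{\lambda a}}{\pi(O)+r^2e^{\lambda b}}.$$

The supremum of this quantity over $\lambda$ is $h(a/b)$. Within $E$, the fraction $a/b$ comes arbitrarily close to $\theta_k$, so (8) follows from the continuity of $h$.

Finally, for $m=1$ the numbers of states and symbols depend only on the degree and the number of variables of $D$. These are bounded by Theorem 3. ∎

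**Proof of Theorem 2:** Fix a positive rational $r\le\epsilon/4$. Let $E\subseteq\mathbb N$ be recursively enumerable, with polynomial $D$. Given $n\in\mathbb N$, apply Section IV-A with $m=1$, $\sigma=1/8$ and two classes. The class $F_1$ has mass $r$ and polynomial $1-D(n,z)^2$. The class $O$ has mass $1-r$ and polynomial $0$. The table of the process (2) is computable from $n$, and $\phi^*(1)\le r$ by Lemma 2.

If $n\notin E$, no block applied to a prepared vector increases the mass of $F_1$. As in Step 3, $q_1\le e^{3\sigma}r/(1-r)\le2r$, so $\phi(1)\le3r$. If $n\in E$, some block increases that mass. Repeating it shows that $q_1=1$, so $\phi(1)\ge1-r$. Taking $E$ undecidable proves the first claim.

For the second claim, take disjoint recursively enumerable sets $E,E'$ that no decidable set separates. Let $Y,Y'$ be the corresponding processes for $n$, chosen to be independent. Then $(Y_t,Y'_{-t})$ is a block factor of range one. By (1), each of its coefficients $\phi(1)$ and $\phi^*(1)$ lies between the maximum and the sum of the corresponding coefficients of its two components. Hence $n\in E$ gives $\phi(1)\ge1-r$ and $\phi^*(1)\le4r$, while $n\in E'$ gives the same bounds with the roles exchanged. ∎

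The construction also sharpens the inapproximability results of [11], [12]. Recall that the *value* of a probabilistic finite automaton is the supremum of its acceptance probabilities over all words.

**Corollary 2.** *The values of probabilistic finite automata with rational probabilities are exactly the lower semicomputable numbers in $[0,1]$.*

**Proof:** Necessity is clear, as are the values $0$ and $1$. For $x\in(0,1)$, the proof of Theorem 1 with $m=1$, $x_1=x-r$ and $r$ small gives matrices with $q_1=x$. Scale them to be substochastic, send the missing mass to a waiting state, and start from $\pi$. Add a letter $\$$ that sends $F_1$ to an absorbing accepting state, the rest of $\mathbb S$ to an absorbing rejecting state, and the waiting state to $\pi$.

At each $\$$, at most a fraction $x$ of the newly absorbed mass is accepted. So the value is at most $x$. On the other hand, the acceptance probability of $(w\$)^L$ tends to $\pi_w(F_1)$ as $L\to\infty$. ∎

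## V. Complexity of the Phi-Mixing Coefficient for Positive Models

The models of Section IV have entries equal to zero. We now show that positivity restores computability but leaves the problem intractable.

**Theorem 4.** *For positive rational HMMs, $\phi(1)$ can be computed within $\epsilon$ in space polynomial in the input size and $\log(1/\epsilon)$. For each fixed $\epsilon\in(0,1/2)$, distinguishing $\phi(1)\le\epsilon$ from $\phi(1)\ge1-\epsilon$ is PSPACE-hard, even for positive models with 130 states and a fixed alphabet.*

**Proof of the upper bound:** Let $p$ be the smallest entry of the matrices $M_y$. We use Hilbert's projective distance $\log\max_{i,j}(u_iv_j/(u_jv_i))$, which dominates $\rho$ on distributions. By Birkhoff's theorem [20], each $M_y$ contracts this distance by a factor of at most $1-p$. Its image has diameter at most $2\log(1/p)$.

By (1), $\phi(1)$ is the supremum of $\rho(Q_u,Q_\pi)$ over the normalized vectors $u$ proportional to some $\pi M_w$. Compute these vectors symbol by symbol, and after each normalization round the entries up to multiples of $2^{-b}$. The entries are at least $p$, so one rounding causes a projective error of at most $2^{-b}/p$. By contraction, the accumulated error is at most $2^{-b}/p^2$ for words of any length. The rounded vectors are the reachable vertices of a graph whose vertices have polynomially many bits. By Savitch's theorem [21], they can be listed in polynomial space.

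It remains to evaluate $\rho(Q_u,Q_\pi)$. Let $\rho_n$ be the distance between the laws of the first $n$ symbols. Coupling these symbols, and then the states at time $n$, gives

$$0\le\rho(Q_u,Q_\pi)-\rho_n\le2\log(1/p)(1-p)^{n-1}.$$

If the model is stopped with probability $\kappa$ before each step, the distance between the resulting laws of finite words is $\sum_n\kappa(1-\kappa)^n\rho_n$. This is within $\epsilon/3$ of $\rho(Q_u,Q_\pi)$ for a $\kappa$ with polynomially many bits. The distance between two such finite-word models can be approximated in polynomial space, with the accuracy given in binary [10, Theorem 11]. ∎

**Proof of the lower bound:** There is a fixed length-preserving string rewriting system for which it is PSPACE-complete to decide whether a string $s$ can be rewritten into a string $s'$ of the same length $\ell$. It is obtained from the moves of a linear bounded automaton for a PSPACE-complete language [21].

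Identify the symbols of this system with the digits $1,\ldots,K-2$. To *push* a digit $d$ onto $x\in[0,1]$ means to replace $x$ by $(x+d)/K$. Let $[s]$ be the result of pushing the digits of $s$ onto $0$. Comparing base-$K$ expansions shows that a string $s_1$ of length $\ell$ and any different string $s_2$ satisfy

$$([s_1]-[s_2])^2\ge\Delta:=K^{-2\ell-4}.\tag{10}$$

A push can be applied to the mean of a bit: replace the bit $X$ by a bit with mean $(X+d)/K$.

Use Section III with $m=1$ and a rational $\zeta=r\le\epsilon/32$. Let $F_1=\{0,1\}^6$, with $\pi$ uniform on it. The six bits form three *registers* $(X_i,X_i')$, $i=0,1,2$. There is one further state, which every letter maps to itself with weight one. On $F_1$ the letters act as follows.

- A *tile* is a pair of strings $(g,h)$ that is either a rewriting rule or a pair $(d,d)$. It pushes $g$ onto both bits of register 1 and $h$ onto both bits of register 2, independently.
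- The letter $\#$ multiplies the weight by $1-(X_0-X_1)(X_0'-X_1')$. It then copies register 2 into register 0, and sets registers 1 and 2 to zero.
- The letter $\$$ multiplies the weight by $(1+\Delta)\big(1-(X_0-[s'])(X_0'-[s'])\big)$. It then loads register 0 with independent bits of mean $[s]$, and sets the other registers to zero.

These weights are nonnegative, and are at most $2$ and $2(1+\Delta)$ respectively.

Call a vector on $F_1$ *regular* if it is a multiple of a product law in which both bits of register $i$ have the same mean $x_i$. All letters preserve regularity. On a regular vector, $\#$ multiplies the mass by $1-(x_0-x_1)^2$, and $\$$ multiplies it by $(1+\Delta)(1-(x_0-[s'])^2)$. Every vector becomes regular after two occurrences of $\#$ or one of $\$$. Hence a word with $j$ occurrences of $\$$ multiplies the mass of any nonnegative vector by at most

$$8(1+\Delta)^j.\tag{11}$$

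The process (2) has an HMM with $2\cdot65=130$ i.i.d. states. Replace each of its symbols, independently with probability $\kappa$, by a uniformly random symbol. The resulting model is positive. We choose $\kappa$ below.

*Suppose that $s$ cannot be rewritten into $s'$.* Follow a word from one $\$$ to the next. As long as each $\#$ compares equal strings, register 0 encodes a string of length $\ell$ that is derivable from $s$. So either some $\#$ or the closing $\$$ compares such a string with a different one. By (10), the mass is multiplied by at most $(1-\Delta)(1+\Delta)\le1$.

Thus no word over $\Sigma$ multiplies the mass of $F_1$ by more than 16. Together with (3), this gives $q_1\le32r$. By Lemma 2, $\phi(1)\le32r\le\epsilon$ before the noise is added. The noise cannot increase $\phi(1)$, by (1) and the data processing inequality of [1].

*Suppose that $s$ can be rewritten into $s'$.* A shortest derivation gives a word $w_0$ of length $2^{O(\ell)}$, ending in its only $\$$, that multiplies the mass by exactly $1+\Delta$ when it follows a $\$$. Put $w=\$\,w_0^L$ with $L=\lceil2/(r^2\Delta)\rceil$. The uniform law is regular with $x_0=1/2$, so the mass of $\pi A_w$ on $F_1$ is at least

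$$\tfrac34r(1+\Delta)^{L+1}\ge1/r.$$

Hence $\pi_w(F_1)\ge1-r$.

Let $n=|w|+1=2^{O(\ell)}$. Condition on the event that the first coordinates of the last $n$ noisy symbols spell $we_1$, and split this event according to the set of replaced positions. The part with no replacement has probability at least

$$\tfrac34r^2(1+\Delta)^{L+1}\big((1-\kappa)\delta\big)^n.$$

The process $Z$ is one-dependent, so the stretches between replaced positions are independent. Applying (11) to each stretch shows that all the other parts together have probability at most

$$8(1+\Delta)^{L+1}\big((1-\kappa)\delta\big)^n\big[(1+16\kappa/\delta)^n-1\big]$$

for $\kappa\le1/2$. Since $r$ and $\delta$ are constants, we can choose $\kappa=2^{-O(\ell)}\le r$, depending only on $\ell$, so that the ratio of the second bound to the first is at most $r$.

Then $T_0^1=1$ with conditional probability at least $1-2r$. The noisy display of this bit at time 1 therefore equals one with conditional probability at least $1-3r$, and with unconditional probability at most $2r$. Hence $\phi(1)\ge1-5r\ge1-\epsilon$.

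All entries of the model have $O(\ell)$ bits, so the reduction takes polynomial time. ∎

## VI. Computability of the Alpha- and Beta-Mixing Coefficients

**Theorem 5.** *There is an algorithm that, given a rational HMM, a lag $k$ and a rational $\epsilon>0$, computes $\alpha(k)$ and $\beta(k)$ within $\epsilon$.*

**Proof:** Let $p$ be the conditional distribution of $S_0$ given $Y_{-\infty}^0$, and let $q$ be that of $S_{k-1}$ given $Y_k^\infty$. With respect to the product of their laws, the past and the future have the joint density

$$g=\sum_{i,j}p_i\,P^{k-1}(i,j)\,q_j/\pi_j.$$

Define $p^{(n)}$, $q^{(n)}$ and $g^{(n)}$ in the same way from windows of length $n$. The coefficients $\alpha$ and $\beta$ between these windows are computable rationals. They differ from $\alpha(k)$ and $\beta(k)$ by at most

$$E|g-g^{(n)}|\le\frac{E\|p-p^{(n)}\|_1+E\|q-q^{(n)}\|_1}{\min_j\pi_j},\tag{12}$$

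where the expectation on the left is under the product law. The right side tends to zero by martingale convergence. It is enough to show that it is computable, because we can then search for a suitable $n$.

Extend $Q_u$ linearly to signed vectors $u$. Then $E|q_j-q_j^{(n)}|$ is the sum, over words $w$ of length $n$ and positive probability, of the total variation norm of $Q_z$, where

$$z=\big(\pi_j\mathbf e_j-q_j^{(n)}(w)\,\pi\big)M_w$$

and $\mathbf e_j$ is the $j$th unit row vector. The vector $z$ is rational and its entries sum to zero. So it is a rational multiple of the difference of two rational distributions $u,u'$. By [9, Corollary 8], $\rho(Q_u,Q_{u'})$ can be computed to any accuracy.

The term involving $p$ is treated in the same way, using the time-reversed model $\tilde M_y(j,i)=\pi_iM_y(i,j)/\pi_j$. ∎

## VII. Concluding Remarks

We have determined all sequences of $\phi$-mixing coefficients of block factors, and all values of a single coefficient of a rational hidden Markov process. Some of these values are noncomputable. So the exact formula of [1] has no effective counterpart for processes, even one-dependent ones. The $\alpha$- and $\beta$-mixing coefficients remain computable because they average over the past, whereas $\phi$ takes a supremum over pasts however unlikely they are.

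Several questions remain open. The numbers of states and symbols in Theorem 1 are bounded for $m=1$, but they are large, and we do not know the smallest model with a noncomputable coefficient. In particular, we do not know whether $\phi(1)$ is computable for binary block factors of range one.

Theorem 1 also covers only sequences that are eventually zero, and only one direction of time. It would be interesting to describe the full sequences $\{\phi(k)\}$ of general rational HMMs, and to decide whether $\phi$ and $\phi^*$ can be prescribed exactly at the same time.
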